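# ONLINE BOOTSTRAP FOR BLACK-BOX OPTIMIZERS BY INTEGRAL FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online inference for averaged stochastic optimizers is usually justified one algorithm at a time, and it can fail for Adam with fixed parameters. We give a reduction that uses no information about the optimizer's internal states. One extra vector accumulates past scores and is added to each score the optimizer receives. If the optimizer can follow a slowly moving root, possibly with a persistent bias, its averaged iterates then have the efficient Polyak-Ruppert limit at the true parameter. Bootstrap multipliers enter only the extra vector, so the same condition also validates the replicas.

We verify this condition for strongly convex risks in two settings. The first allows any bounded, uniformly positive, predictable preconditioner, including an adversarial one. The second covers Adam and AdamW with capped squared scores when the learning rate, second-moment gain, and weight decay are small but constant. Their bias and excess variance vanish at the root-$n$ scale, and one replica gives an asymptotically exact confidence interval. We also show that, without feedback, the known preconditioner stabilization threshold is sharp for coupled recursions.

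## 1 INTRODUCTION

Consider estimating the root $\theta_\star\in\mathbb R^d$ of $g(\theta)=\mathbb E G(\theta,Z)$ from an i.i.d. stream $Z_1,Z_2,\ldots$. Put $A=\nabla g(\theta_\star)$, $\psi_t=G(\theta_\star,Z_t)$, and $Q=\mathbb E\psi_t\psi_t^{\mathsf T}$. The average $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$ of stochastic gradient descent (SGD) iterates with suitably decreasing steps satisfies

$$\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,V),\qquad V=A^{-1}QA^{-\mathsf T}\tag{1}$$

(Polyak & Juditsky, 1992). Randomly weighted copies of the recursion estimate this law online (Fang et al., 2018).

Anonymous (2026) asks whether such inference survives when the optimizer carries additional states. That paper proves it for fixed momentum and, separately, for preconditioners that stabilize quickly. It needs convergence rates for both the original and the weighted paths. Adam with fixed parameters lies outside these classes, and its limit need not even be $\theta_\star$. We ask whether an optimization guarantee alone can be converted into efficient estimation and valid inference.

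Our starting point is the step common to the two linearizations in Anonymous (2026). Once the iterates converge quickly enough, (1) follows from

$$\sum_{t=1}^nG(\theta_{t-1},Z_t)=o_p(\sqrt n).\tag{2}$$

That paper derives (2) from the form of the update. We enforce it from outside the optimizer. We maintain $a_t=a_{t-1}+\kappa_tG(\theta_{t-1},Z_t)$ and add $a_t$ to the optimizer's next score. The sum in (2) becomes $\sum_t(a_t-a_{t-1})/\kappa_t$, which can be summed by parts whatever the optimizer does.

There are three contributions.

(i) A mean-square tracking property of the unweighted optimizer implies (1) and bootstrap consistency under feedback. We give a finite-sample remainder bound. The optimizer need not be smooth, Markov, or consistent.

(ii) The property holds for arbitrary bounded, uniformly positive, predictable preconditioners, so no stabilization condition is needed. Without feedback, we construct a coupled recursion for which (1) fails exactly at the threshold of An & Huo (2026a).

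(iii) The property holds for Adam-type recursions with every hyperparameter constant. Their iterates keep fluctuating, but under feedback their plain average satisfies (1).

### 1.1 Related work

Fang et al. (2018) introduce the online multiplier bootstrap for averaged SGD. Lam & Wang (2026) calibrate it with a fixed number of replicas, and we use their Student interval. These methods and that of Anonymous (2026) weight the scores passed to the optimizer, which changes its stability. For example, $x_t=x_{t-1}-\eta W_t(x_{t-1}+Z_t)$ is mean-square stable for $0<\eta<2$ without weights, but only for $0<\eta<1$ with mean-one, variance-one weights. Our replicas pass unweighted scores.

An & Huo (2026a) prove (1) for steps $t^{-\alpha}$ when the inverse preconditioner has increments $O(t^{-p})$ with $p>(1+\alpha)/2$. Their sharpness example prescribes the preconditioner and the error separately. An & Huo (2026b) treat Adam with vanishing gains for both moments. For fixed gains and decreasing steps, Dereich & Jentzen (2026) obtain a central limit theorem around a zero of the Adam vector field.

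The closest remedies use extrapolation. An & Huo (2026c) cancel the first two orders of Adam's displacement in temporal-difference learning with Markov data. Their intervals concern a corrected target that can still differ from the intended one. Dieuleveut et al. (2020) and Li et al. (2026) cancel leading orders of the constant-step bias of SGD. For independent data, feedback removes both biases entirely and restores the covariance $V$.

Rejecting a constant disturbance with a slow integrator is a classical idea in control (Davison, 1976). Related algorithmic devices include error feedback (Karimireddy et al., 2019), the slow gradient average of AdEMAMix (Pagliardini et al., 2025), and the use of constant-step SGD to carry out Newton steps (Bach & Moulines, 2013). Mokkadem & Pelletier (2006) study averaging for smooth two-time-scale recursions. Parzen et al. (1994) resample by shifting an estimating equation. Our descent lemma is a tracking estimate of the kind developed by Cutler et al. (2023). To our knowledge, the reduction from tracking to efficient bootstrap inference is new.

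Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. The appendices contain the lemmas and all proofs.

## 2 METHODOLOGY

### 2.1 Estimating equations and optimizers

Write $|\cdot|$ for the Euclidean or operator norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. All paths are adapted to a filtration $(\mathcal F_t)$ for which $Z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

A *tilt* is an adapted, square-integrable sequence $a_t\in\mathbb R^d$ with $a_0=0$. An *optimizer* is any nonanticipating rule that starts from a deterministic state, receives $(Z_t,a_{t-1})$ at time $t$, and reports a point $\theta_t$. In applications it is an existing algorithm with each score $G(x,Z_t)$ replaced by $G(x,Z_t)+a_{t-1}$. For gradient scores, this adds a linear term to the loss.

Fix $1/2<\alpha<\gamma<1$ and $\kappa_0>0$, and set

$$\rho_t=(t+1)^{-\alpha},\qquad \kappa_t=\kappa_0(t+1)^{-\gamma}.$$

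### 2.2 Integral feedback and multiplier replicas

Each path runs its own copy of the optimizer with the tilt

$$a_t=a_{t-1}+\kappa_tW_tG(\theta_{t-1},Z_t).\tag{3}$$

The original path uses $W_t\equiv1$. Replica $j$ uses i.i.d. multipliers $W_t^{(j)}$ with mean one and variance one, independent across replicas and of $(\mathcal F_{t-1},Z_t)$. Negative and unbounded multipliers are allowed. All paths share the observations, and multipliers appear only in (3).

### 2.3 Preconditioning without stabilization

For fixed $\beta\in[0,1)$ and $\eta_0>0$, consider

$$m_t=\beta m_{t-1}+(1-\beta)P_t\{G(\theta_{t-1},Z_t)+a_{t-1}\},\qquad \theta_t=\theta_{t-1}-\eta_0\rho_tm_t.\tag{4}$$

We require that $P_t$ be conditionally independent of $Z_t$ given $\mathcal F_{t-1}$ and that, for constants $p_\pm>0$,

$$|P_t|\le p_+,\qquad u^{\mathsf T}\mathbb E(P_t\mid\mathcal F_{t-1})u\ge p_-|u|^2\quad(u\in\mathbb R^d).\tag{5}$$

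The dependence on the past is otherwise unrestricted. This includes random coordinate selection and both the frozen and the joint use of clipped curvature states.

### 2.4 Adam with fixed parameters

Let $H$ be a Lipschitz map from $\mathbb R^d$ into a compact convex subset $\mathcal V$ of a Euclidean space. Let $P$ be twice continuously differentiable near $\mathcal V$, with symmetric positive-definite values. For $v_0\in\mathcal V$ and $\beta\in[0,1)$, update

$$\begin{aligned}
Y_t&=G(x_{t-1},Z_t)+a_{t-1},& m_t&=\beta m_{t-1}+(1-\beta)Y_t,\\
v_t&=(1-\lambda)v_{t-1}+\lambda H(Y_t),\qquad& x_t&=x_{t-1}-\eta_t\{P(v_t)m_t+\omega x_{t-1}\}.
\end{aligned}\tag{6}$$

The choices $H(y)_i=\min(y_i^2,\Lambda)$ and $P(v)=\operatorname{diag}(v_i+\epsilon_0)^{-1/2}$ give Adam (Kingma & Ba, 2015) with $(\beta_1,\beta_2)=(\beta,1-\lambda)$. This version has an arbitrary cap $\Lambda$, damping under the root, and no initial bias correction. Taking $\omega>0$ gives AdamW, and $\beta=0$ gives RMSProp.

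### 2.5 Online inference and implementation

Let $\bar\theta_n^{(j)}$ be the average reported point of replica $j$, and let $t_{B,p}$ be a Student quantile. For a contrast $u$ and $B\ge1$ replicas, report

$$u^{\mathsf T}\bar\theta_n\ \pm\ t_{B,1-\zeta/2}\Big[B^{-1}\sum_{j=1}^B\{u^{\mathsf T}(\bar\theta_n^{(j)}-\bar\theta_n)\}^2\Big]^{1/2}.\tag{7}$$

Feedback stores $d$ extra numbers per path. It needs no extra score evaluation if the optimizer already evaluates at its reported point, and one per step otherwise.

## 3 THEORETICAL RESULTS

**From tracking to inference.** The first assumption concerns only the estimating equation.

**Assumption 3.1.** *The matrix $A$ is nonsingular, $\|\psi_1\|\le M$, and every $\theta$ that the optimizer can report satisfies*

$$|g(\theta)-A(\theta-\theta_\star)|\le M|g(\theta)|^2,\qquad \|G(\theta,Z)-G(\theta_\star,Z)\|^2\le M\{|g(\theta)|+|g(\theta)|^2\}.$$

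The field $g$ need not be a gradient. The term linear in $|g(\theta)|$ accommodates indicator scores.

Measure the size of a process $X$ and the speed of a tilt $a$ by

$$[X]_n=\max_{t\le n}\frac{\|X_t\|}{\rho_t^{1/2}},\qquad K_n(a)=\max_{1\le t\le n}\left\{\frac{\|a_t-a_{t-1}\|}{\rho_t}+\frac{\|\mathbb E(a_t-a_{t-1}\mid\mathcal F_{t-1})\|}{\rho_t^{3/2}}\right\},$$

with $K_0(a)=0$.

**Definition 3.2.** *An optimizer* tracks *if there are $q\in[0,1)$, $C_0<\infty$, and a vector $a_\star$ with $|a_\star|\le C_0$ such that, for every tilt and every $n\ge0$,*

$$[g(\theta)+a-a_\star]_n\le C_0\{1+K_n(a)\}+q[a-a_\star]_n.\tag{8}$$

When $a\equiv a_\star=0$, this is the usual rate $\mathbb E|g(\theta_t)|^2=O(t^{-\alpha})$. Condition (8) asks that the rate persist when the equation moves slowly. The offset $a_\star$ allows a bias that never vanishes, and $q$ allows that bias to depend on the tilt. The procedure does not use $a_\star$, $q$, or $C_0$.

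**Theorem 3.3.** *Suppose Assumption 3.1 holds and the optimizer tracks. Under (3), the original path and every replica satisfy $\|a_t-a_\star\|+\|g(\theta_t)\|\le C\rho_t^{1/2}$ and*

$$\mathbb E\left|\sqrt n\,A(\bar\theta_n-\theta_\star)+\frac1{\sqrt n}\sum_{t=1}^nW_t\psi_t\right|\le C\left\{n^{\gamma-(1+\alpha)/2}+n^{1/2-\alpha}+n^{-\alpha/4}\right\}.\tag{9}$$

*The constant $C$ depends only on $(\alpha,\gamma,\kappa_0,q,C_0,M)$.*

The proof works in any inner-product norm on scores, including $(y^{\mathsf T}A^{-1}y)^{1/2}$ for positive-definite $A$. Conditioning and dimension enter only through the stated constants. Thus the bound inherits any benefit that preconditioning brings to (8).

Let $\mathcal L^\star$ denote the law conditional on the data and the original path, and let $d_{\rm BL}$ be the bounded-Lipschitz distance.

**Corollary 3.4.** *If also $\gamma<(1+\alpha)/2$, then (1) holds and*

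$$d_{\rm BL}\big[\mathcal L^\star\{\sqrt n(\bar\theta_n^{(1)}-\bar\theta_n)\},N(0,V)\big]\xrightarrow{p}0.$$

*For each fixed $B\ge1$ and each $u$ with $u^{\mathsf T}Vu>0$, interval (7) covers $u^{\mathsf T}\theta_\star$ with probability tending to $1-\zeta$.*

For example, $\alpha=2/3$ and $\gamma=3/4$ are admissible.

**Arbitrary preconditioners.** We verify tracking from conditions on the model, without assuming a rate for any path.

**Assumption 3.5.** *We have $g=\nabla R$ for a strongly convex $R$ on $\mathbb R^d$. Both $g$ and $\nabla g$ are Lipschitz, and the two noise bounds in Assumption 3.1 hold on $\mathbb R^d$.*

This implies Assumption 3.1, since $|\theta-\theta_\star|\le C|g(\theta)|$.

**Theorem 3.6.** *Under Assumption 3.5 and the conditions of Section 2.3, recursion (4) tracks with $a_\star=0$. The constants in (8), and hence in (9), are uniform over all preconditioning rules with the same $p_\pm$.*

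**Fixed-parameter Adam.** Here the preconditioner depends on the current observation and need not converge.

**Theorem 3.7.** *Suppose Assumption 3.5 holds and $G(\cdot,z)$ is Lipschitz uniformly in $z$. Fix $\beta$, $H$, and $P$. In each case below there is $\delta_0>0$ such that (6) tracks for all fixed $\lambda\in(0,\delta_0]$ and $\omega\in[0,\delta_0]$.*

*(a) The score $\psi_1$ is bounded, $\eta_t=\eta_0\rho_t$, and $\theta_t=x_t$.*

*(b) The noise $G-g$ is uniformly bounded, $\eta_t\equiv\eta\in(0,\delta_0]$, and the reported point is $\theta_t=\theta_{t-1}+\rho_t(x_t-\theta_{t-1})$.*

*In case (b), Corollary 3.4 also holds with every path's $\bar\theta_n$ replaced by $n^{-1}\sum_{t=1}^nx_t$.*

Both cases cover ridge-penalized logistic regression with bounded covariates. Case (a) also covers least squares with bounded data and a nonsingular design. In case (b), no parameter of Adam depends on $t$ or $n$. Asymptotically, feedback changes its input only by the constant vector $a_\star$.

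**Sharpness.** The next result shows that Theorem 3.6 does not yield (1) without feedback, and that the upper limit on $\gamma$ is necessary.

**Theorem 3.8.** *Let $d=1$ and $G(\theta,Z)=\theta+Z$, with $Z$ uniform on $\{-1,1\}$.*

*(a) There is a predictable $P_t\in[2/3,2]$ with $P_t\to1$ and $|P_{t+1}^{-1}-P_t^{-1}|\le Ct^{-(1+\alpha)/2}$ for which $\theta_t=\theta_{t-1}-\rho_tP_tG(\theta_{t-1},Z_t)$ violates (1). The frozen bootstrap of Anonymous (2026) is inconsistent for this recursion.*

*(b) There is a tracking optimizer that violates (1) under feedback for every $\gamma\in[(1+\alpha)/2,1)$.*

## 4 CONCLUDING REMARKS

Integral feedback reduces online inference for a new optimizer to one mean-square estimate for its unweighted recursion. The center, covariance, and bootstrap law then follow from the feedback identity.

The results concern the optimizer with feedback, and they do not certify a run made without it. The threshold $\delta_0$ depends on the problem and on $(\beta,H,P)$, so we do not claim that library defaults satisfy it in every model. We report no numerical experiments. Dependent data, global tracking without strong convexity, and the finite-sample choice of $\kappa_0$ are not treated.

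## A THEORY SUPPLEMENT

Put $c_\beta=\beta/(1-\beta)$. Positive constants $c,C$ may change between lines. They never depend on $n$, the tilt, or $\lambda,\omega,\eta$, nor on the auxiliary parameters $\varepsilon,\delta,L,T$ used below. Constants $C'$ may depend on everything except $n$, time indices, and the tilt.

We write $\mathcal K$ for a quantity of the form $C'\{1+K_n(a)\}$. Recursions (4) and (6) have linear growth in $L^2$, and $\|a_t\|\le tK_n(a)$ for $t\le n$. Hence any fixed initial segment contributes at most $\mathcal K$ to the norms $[\cdot]_n$ of their states.

### A.1 Tracking tools

**Lemma A.1.** *Let $p,\varepsilon>0$, and let $h_t\in(0,1]$ eventually, with $th_t\to\infty$. For all sufficiently large $T$, the following holds for every $K\ge0$. If nonnegative numbers satisfy $s_t\le(1-h_t)s_{t-1}+h_tK\rho_{t-1}^p$ for $T<t\le n$, then*

$$s_t\le\max\{s_T\rho_T^{-p},(1+\varepsilon)K\}\rho_t^p\qquad(T\le t\le n).$$

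Under Assumption 3.5, let $\pi(b)$ minimize $R(\theta)+b^{\mathsf T}\theta$. Then $\pi$ is Lipschitz, $g(\pi(b))=-b$, and $\pi(0)=\theta_\star$. Define the gap

$$F(z,b)=R(z)-R(\pi(b))+b^{\mathsf T}\{z-\pi(b)\}.$$

By smoothness and strong convexity, $F(z,b)$, $|g(z)+b|^2$, and $|z-\pi(b)|^2$ are within constant factors of one another.

**Lemma A.2.** *Suppose Assumption 3.5 holds and adapted square-integrable processes satisfy*

$$z_t=z_{t-1}-h_t(d_{t-1}+r_t+\zeta_t),\qquad \mathbb E(\zeta_t\mid\mathcal F_{t-1})=0.$$

*With $\hat y_t=g(z_t)+b_t$, assume $\hat y_t^{\mathsf T}d_t\ge c|\hat y_t|^2$ and $|d_t|\le C|\hat y_t|$. For sufficiently small deterministic $h_t$, the mean gap $f_t=\mathbb EF(z_t,b_t)$ obeys*

$$\begin{aligned}f_t\le(1-ch_t)f_{t-1}+C\big\{&h_t\|r_t\|^2+h_t^2\|\zeta_t\|^2+\|b_t-b_{t-1}\|^2\\&+h_t^{-1}\|\mathbb E(b_t-b_{t-1}\mid\mathcal F_{t-1})\|^2\big\}.\end{aligned}\tag{10}$$

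*If $h_t=\rho_t$ and $b_t-a_t$ is constant, then for all large $T$ and all $n\ge T$,*

$$[\hat y]_n\le C\Big\{[\hat y]_T+K_n(a)+\max_{T<t\le n}\big(\rho_t^{-1/2}\|r_t\|+\|\zeta_t\|\big)\Big\}.\tag{11}$$

### A.2 Fixed-parameter Adam tools

Work under the common assumptions of Theorem 3.7, with $\lambda,\omega\le1$. Put $U_t=P(v_t)m_t$. Since $(1+c_\beta)m_t-c_\beta m_{t-1}=Y_t$,

$$U_t+c_\beta(U_t-U_{t-1})=P(v_{t-1})Y_t+\Gamma_t,\qquad \Gamma_t=(1+c_\beta)\{P(v_t)-P(v_{t-1})\}m_t.\tag{12}$$

A *reference* is an adapted process $(x^\circ,m^\circ,v^\circ)$, bounded by $C$, whose last two components follow (6) with input $Y_t^\circ=G(x_{t-1}^\circ,Z_t)+a^\circ$. Here $a^\circ$ is constant, $|a^\circ|\le1$, and $|Y_t^\circ|\le C$. Write $\Delta x_t=x_t-x_t^\circ$, and similarly for other variables. Set

$$b_t=a_t-a^\circ,\qquad D_t=|\Delta x_t|+|\Delta m_t|+|\Delta v_t|+|b_t|.$$

**Lemma A.3.** *For any reference, $|\Delta U_t|\le C\min(D_t,D_{t-1})$ and*

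$$\begin{aligned}|\Delta m_t|&\le\beta|\Delta m_{t-1}|+C(1-\beta)(|\Delta x_{t-1}|+|b_{t-1}|),\\|\Delta v_t|&\le(1-\lambda)|\Delta v_{t-1}|+C\lambda(|\Delta x_{t-1}|+|b_{t-1}|).\end{aligned}\tag{13}$$

*Consequently,*

$$[D]_n\le\mathcal K+C([\Delta x]_n+[b]_n).\tag{14}$$

*Moreover,*

$$\Delta U_t+c_\beta(\Delta U_t-\Delta U_{t-1})=P(v_{t-1})\{g(x_{t-1})-g(x_{t-1}^\circ)+b_{t-1}\}+r_t'+\zeta_t',\tag{15}$$

*where $\zeta_t'$ is a martingale difference, $|\zeta_t'|\le CD_{t-1}$, and $|r_t'|\le C\{\lambda+|g(x_{t-1}^\circ)+a^\circ|\}D_{t-1}$.*

**Lemma A.4.** *In case (b) of Theorem 3.7, fix $\varepsilon>0$. For all sufficiently small $\delta>0$, all $\eta,\lambda\in(0,\delta^3]$, and all $\omega\in[0,\delta^3]$, there is an integer $N$ with the following properties, uniformly in $|a^\circ|\le\delta$.*

*(i) The run of (6) from $(\theta_\star,0,v_0)$ with $a_t\equiv a^\circ$ is a reference, and $\limsup_t\|x_t^\circ-\pi(a^\circ)\|\le C\delta^{3/2}$.*

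*(ii) Consider any run of (6) from a square-integrable $\mathcal F_k$-measurable state at time $k$, with adapted square-integrable $(a_t)_{t\ge k}$. Then $\ell_t=\theta_\star+\Delta x_t-\pi(b_t)$ satisfies*

$$\|\ell_{k+N}\|\le\varepsilon\|D_k\|+C'\sum_{t=k+1}^{k+N}\|a_t-a_{t-1}\|.\tag{16}$$

The right side of (16) contains no additive error in $\eta$, $\lambda$, or $\omega$. This is what allows their bias to be removed exactly.

## B PROOFS

*Proof of Lemma A.1.* Let $K^+$ be the maximum in the conclusion. If $s_{t-1}\le K^+\rho_{t-1}^p$, then

$$s_t\le K^+\rho_{t-1}^p\{1-\varepsilon h_t/(1+\varepsilon)\}.$$

This is at most $K^+\rho_t^p$ for large $t$, because $(\rho_t/\rho_{t-1})^p=1-O(1/t)$. □

*Proof of Theorem 3.3.* Fix any one path, and set $g_t=g(\theta_t)$, $b_t=a_t-a_\star$, and $y_t=g_t+b_t$. The variables $\xi_t=W_tG(\theta_{t-1},Z_t)-g_{t-1}$ are martingale differences. Assumption 3.1 and $\mathbb EW_t^2\le2$ give $\|\xi_t\|\le C(1+\|g_{t-1}\|)$. Equation (3) is exactly

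$$b_t=(1-\kappa_t)b_{t-1}+\kappa_t(y_{t-1}+\xi_t).\tag{17}$$

*Step 1: initial segment.* Inequality (8) with $n=0$ bounds $g_0$. A bound on $\|g_{t-1}\|$ bounds $\|a_t-a_{t-1}\|$. Applying (8) to the tilt stopped at time $t$ then bounds $\|g_t\|$. By induction, (3) defines a tilt, and every fixed initial segment is bounded in terms of the constants listed in the theorem.

*Step 2: closing the feedback loop.* Fix $\varepsilon>0$. We have $a_t-a_{t-1}=\kappa_t(g_{t-1}+\xi_t)$ and $\kappa_t/\rho_t\to0$. Separating a long initial segment therefore gives

$$K_n(a)\le C'+\varepsilon[g]_n.$$

For $t\ge T$, split $b_t=b_t'+b_t''$, where $b_T''=0$ and $b_t''=(1-\kappa_t)b_{t-1}''+\kappa_t\xi_t$. Martingale orthogonality gives

$$\|b_t''\|^2\le(1-\kappa_t)\|b_{t-1}''\|^2+C\kappa_t^2(1+[g]_n)^2.$$

By Lemma A.1 and $\kappa_t/\rho_t\to0$, we get $\|b_t''\|\le\varepsilon(1+[g]_n)\rho_t^{1/2}$ when $T$ is large. The other part satisfies $\|b_t'\|\le(1-\kappa_t)\|b_{t-1}'\|+\kappa_t\|y_{t-1}\|$ by (17). Lemma A.1 and (8) now yield

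$$\begin{aligned}[b]_n&\le C'+(1+\varepsilon)[y]_n+\varepsilon[g]_n,\\ [y]_n&\le C'+q[b]_n+C_0\varepsilon[g]_n,\\ [g]_n&\le[y]_n+[b]_n.\end{aligned}$$

All three quantities are finite. Since $q<1$, a sufficiently small $\varepsilon$ bounds them uniformly in $n$. This proves the first assertion.

*Step 3: the score sum.* Summation by parts in (3) gives

$$\sum_{t=1}^nW_tG(\theta_{t-1},Z_t)=\frac{b_n}{\kappa_n}-\frac{b_0}{\kappa_1}-\sum_{t=1}^{n-1}(\kappa_{t+1}^{-1}-\kappa_t^{-1})b_t.$$

By Step 2, this has $L^2$ norm $O(n^{\gamma-\alpha/2})$.

*Step 4: linearization.* With $e_t=\theta_t-\theta_\star$,

$$W_tG(\theta_{t-1},Z_t)=Ae_{t-1}+W_t\psi_t+(g_{t-1}-Ae_{t-1})+(\xi_t-W_t\psi_t).$$

By Assumption 3.1, the third term has $L^1$ norm $O(\rho_t)$, so its sum is $O(n^{1-\alpha})$ in $L^1$. The fourth is a martingale difference with second moment $O(\rho_t^{1/2})$, so its sum is $O(n^{1/2-\alpha/4})$ in $L^2$. Replacing $\sum_tAe_{t-1}$ by $\sum_tAe_t$ costs $O(1)$ in $L^1$, since $|Ae_t|\le|g_t|+M|g_t|^2$. Sum and divide by $\sqrt n$ to obtain (9). □

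*Proof of Corollary 3.4.* Applying (9) to each path gives

$$\sqrt n(\bar\theta_n-\theta_\star)=-\frac{A^{-1}}{\sqrt n}\sum_t\psi_t+o_{L^1}(1),\qquad \sqrt n(\bar\theta_n^{(j)}-\bar\theta_n)=-\frac{A^{-1}}{\sqrt n}\sum_t(W_t^{(j)}-1)\psi_t+o_{L^1}(1).$$

We use the conditional multiplier central limit theorem (van der Vaart & Wellner, 1996, Lemma 2.9.5). For i.i.d. centered vectors with finite covariance $Q$ and independent i.i.d. centered unit-variance multipliers, it states that the normalized weighted sum converges conditionally to $N(0,Q)$ almost surely. The conditional $L^1$ norm of our remainder tends to zero in probability by Markov's inequality. This proves bootstrap consistency.

The vectors $(\psi_t,(W_t^{(1)}-1)\psi_t,\ldots,(W_t^{(B)}-1)\psi_t)$ are i.i.d. with covariance $I_{B+1}\otimes Q$. Hence the scaled original error and the $B$ scaled replica differences converge jointly to independent $N(0,V)$ vectors. This proves (1) and gives the $t_B$ limit for the pivot underlying (7). □

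*Proof of Lemma A.2.* The gradients $\nabla_zF=g(z)+b$ and $\nabla_bF=z-\pi(b)$ are Lipschitz. Therefore

$$\begin{aligned}F(z_t,b_t)\le{}&F(z_{t-1},b_{t-1})-h_t\hat y_{t-1}^{\mathsf T}(d_{t-1}+r_t+\zeta_t)+\{z_{t-1}-\pi(b_{t-1})\}^{\mathsf T}(b_t-b_{t-1})\\&+Ch_t^2|d_{t-1}+r_t+\zeta_t|^2+C|b_t-b_{t-1}|^2.\end{aligned}$$

Take expectations. The term linear in $\zeta_t$ vanishes, and the term linear in $b_t-b_{t-1}$ involves only its conditional mean. Apply Young's inequality to that term and to $h_t\hat y_{t-1}^{\mathsf T}r_t$. The resulting multiples of $\|\hat y_{t-1}\|^2$, and $Ch_t^2\|d_{t-1}\|^2$, are absorbed by the negative drift. This proves (10). Lemma A.1 with $p=1$ then gives (11). □

*Proof of Theorem 3.6.* Put $\eta_t=\eta_0\rho_t$, $Y_t=G(\theta_{t-1},Z_t)+a_{t-1}$, and $z_t=\theta_t-c_\beta\eta_tm_t$. Then

$$z_t=z_{t-1}-\eta_tP_tY_t+c_\beta(\eta_{t-1}-\eta_t)m_{t-1}.$$

Let $y_t=g(\theta_t)+a_t$ and $\bar P_t=\mathbb E(P_t\mid\mathcal F_{t-1})$. Lemma A.2 applies with $b_t=a_t$, $h_t=\rho_t$, and

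$$d_{t-1}=\eta_0\bar P_t\hat y_{t-1},\qquad \zeta_t=\eta_0(P_tY_t-\bar P_ty_{t-1}),\qquad |r_t|\le C\rho_t|m_{t-1}|.$$

Write $S=[y]_n+[a]_n$. For $t\le n$,

$$\|Y_t\|+\|\zeta_t\|\le C(1+\rho_t^{1/2}S),\qquad \|m_t\|\le C(1+S),\qquad \|y_t-\hat y_t\|\le C\rho_t(1+S).$$

Thus (11) gives $[y]_n\le\mathcal K+C\rho_T^{1/2}S$. Choose $T$ with $C\rho_T^{1/2}\le1/3$ and rearrange to get (8) with $q=1/2$. The constants depend on the preconditioners only through (5). □

*Proof of Lemma A.3.* Lipschitz continuity gives $|\Delta Y_t|\le C(|\Delta x_{t-1}|+|b_{t-1}|)$, which proves (13). Lemma A.1 then gives (14). Boundedness of $m^\circ$ gives $|\Delta U_t|\le C(|\Delta m_t|+|\Delta v_t|)$, and hence the first assertion.

The increment $P(v_t)-P(v_{t-1})$ equals $\lambda$ times a bounded Lipschitz function of $(v_{t-1},Y_t)$, with constants uniform in $\lambda$. Hence $|\Delta\Gamma_t|\le C\lambda D_{t-1}$. Also,

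$$P(v_{t-1})Y_t-P(v_{t-1}^\circ)Y_t^\circ=P(v_{t-1})\Delta Y_t+\{P(v_{t-1})-P(v_{t-1}^\circ)\}Y_t^\circ$$

has norm at most $CD_{t-1}$. Split it into its conditional mean and a martingale difference, and subtract the two versions of (12). This gives (15). □

*Proof of Lemma A.4.*

*Step 1: the reference.* Put $z_t^\circ=x_t^\circ-c_\beta\eta U_t^\circ$, $y_t^\circ=g(z_t^\circ)+a^\circ$, and $F_t^\circ=F(z_t^\circ,a^\circ)$. Let $\xi_t^\circ=G(x_{t-1}^\circ,Z_t)-g(x_{t-1}^\circ)$, a bounded martingale difference. As long as $|x_{t-1}^\circ|$, $|m_{t-1}^\circ|$, and $|m_t^\circ|$ are at most $\delta^{-3/2}$, identity (12) gives

$$z_t^\circ=z_{t-1}^\circ-\eta P(v_{t-1}^\circ)(y_{t-1}^\circ+\xi_t^\circ)+O(\eta\delta^{3/2}).$$

Smoothness and Young's inequality then give the pathwise bound

$$F_t^\circ\le(1-c\eta)F_{t-1}^\circ+C\eta\delta^3-\eta\,(y_{t-1}^\circ)^{\mathsf T}P(v_{t-1}^\circ)\xi_t^\circ.\tag{18}$$

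Applying Young's inequality to the last term gives $F_t^\circ\le(1-c\eta/2)F_{t-1}^\circ+C\eta$, so $F_t^\circ\le C$. This bounds $x_t^\circ$, $Y_{t+1}^\circ$, and $m_{t+1}^\circ$ independently of $\delta$. For small $\delta$, induction therefore proves the provisional bounds at all times. Taking expectations in (18) proves (i).

Set $\varrho_t=|x_t^\circ-\theta_\star|+\delta$, so that $\varrho_t^2\le C(F_t^\circ+\delta^2)\le C$. Iterate (18) from time $k$. The resulting weighted martingale sum has conditional second moment at most $C\eta$. Hence, for $t\ge k$,

$$\varrho_t^2\le Ce^{-c\eta(t-k)}+\nu_t,\qquad 0\le\nu_t\le C,\qquad \mathbb E(\nu_t\mid\mathcal F_k)\le C\delta.\tag{19}$$

*Step 2: a pathwise bound over one block.* Let $N=\lceil L/\eta\rceil$ with $L\ge1$, and put $S=\sum_{t=k+1}^{k+N}|a_t-a_{t-1}|$. All time indices in the rest of this proof lie in $[k,k+N]$. By (13),

$$\max_{s\le t}D_s\le C\Big(D_k+S+\max_{s\le t}|\Delta x_s|\Big).\tag{20}$$

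The same inequality holds with each variable replaced by its $L^2$ norm. Since $|\Delta x_t-\Delta x_{t-1}|\le C\eta D_{t-1}$, Gronwall's inequality gives

$$D_t\le Ce^{CL}(D_k+S).\tag{21}$$

*Step 3: contraction.* Put $z_t=\theta_\star+\Delta x_t-c_\beta\eta\Delta U_t$. Lipschitz continuity of $\nabla g$ gives

$$|g(x_t)-g(x_t^\circ)-g(\theta_\star+\Delta x_t)|\le C\varrho_t|\Delta x_t|.$$

Thus (6) and (15) imply

$$z_t=z_{t-1}-\eta\big[P(v_{t-1})\{g(z_{t-1})+b_k\}+r_t+\zeta_t'\big],\qquad |r_t|\le C(\varrho_{t-1}D_{t-1}+S).$$

Apply (10) with $b_t$ replaced by the fixed value $b_k$, and write $f_t=\mathbb EF(z_t,b_k)$. Because $D_k$ is $\mathcal F_k$-measurable, (19) and (21) give

$$f_t\le(1-c\eta)f_{t-1}+C\eta\big\{e^{-c\eta(t-k)}\|D_{t-1}\|^2+\Xi\big\},\qquad \Xi=e^{CL}(\delta\|D_k\|^2+\|S\|^2).\tag{22}$$

Next, $|\Delta x_t|\le|z_t-\pi(b_k)|+C|b_k|+C\eta D_t$. Insert this in the $L^2$ version of (20) and absorb the last term to obtain

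$$\max_{s\le t}\|D_s\|^2\le C\Big(\|D_k\|^2+\|S\|^2+\max_{s\le t}f_s\Big).$$

We have $f_k\le C\|D_k\|^2$ and $\sum_{j\ge0}\eta e^{-c\eta j}\le C$. Gronwall's inequality in (22) therefore bounds every $f_t$ and $\|D_t\|^2$ by $C(\|D_k\|^2+\Xi)$, with $C$ independent of $L$. Substituting back into (22) gives

$$f_{k+N}\le C(1+L)e^{-cL}\|D_k\|^2+C\Xi.$$

Finally, $|\ell_{k+N}|\le|z_{k+N}-\pi(b_k)|+C\eta D_{k+N}+CS$. Choosing first $L$ large and then $\delta$ small proves (16). □

*Proof of Theorem 3.7(a).*

*Step 1: the offset.* Extend the observations independently to nonpositive times and include them in $\mathcal F_0$. For $|a^\circ|\le1$, take $x^\circ\equiv\theta_\star$, and let $(m^\circ,v^\circ)$ be the stationary filters of $Y_t^\circ=\psi_t+a^\circ$. This is a reference. By (12),

$$\mathbb EU_t^\circ=\{\mathbb EP(v_0^\circ)\}a^\circ+\mathbb E\Gamma_1^\circ.$$

The map $a^\circ\mapsto-\{\mathbb EP(v_0^\circ)\}^{-1}(\mathbb E\Gamma_1^\circ+\omega\theta_\star)$ is continuous and has norm at most $C(\lambda+\omega)$. For small $\delta_0$, Brouwer's theorem gives a fixed point $a_\star$ with $|a_\star|\le C(\lambda+\omega)$. Take $a^\circ=a_\star$, so that $X_t=U_t^\circ+\omega\theta_\star$ is centered.

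The filters forget their starting values geometrically, so $|\mathbb E(X_{t+j}\mid\mathcal F_t)|\le C\max(\beta,1-\lambda)^j$. Hence $J_t=\sum_{j\ge1}\mathbb E(X_{t+j}\mid\mathcal F_t)$ is bounded by $C'$. As in the standard martingale-coboundary decomposition, $\zeta_t^\circ=X_t+J_t-J_{t-1}$ is a bounded martingale difference.

*Step 2: tracking.* The update reads $\theta_t-\theta_{t-1}=-\eta_t(\Delta U_t+X_t+\omega\Delta x_{t-1})$. Put $z_t=\theta_t-\eta_t(c_\beta\Delta U_t+J_t)$. By (15), Lemma A.2 applies with $h_t=\rho_t$ and

$$d_{t-1}=\eta_0P(v_{t-1})\hat y_{t-1},\quad \zeta_t=\eta_0(\zeta_t'+\zeta_t^\circ),\quad |r_t|\le C(\lambda+\omega)D_{t-1}+C'\rho_t(1+D_{t-1}).$$

For $y_t=g(\theta_t)+b_t$ we also have $|y_t-\hat y_t|\le C'\rho_t(1+D_t)$. Taking $T$ large in (11), depending on $\lambda$, gives

$$[y]_n\le\mathcal K+C(\lambda+\omega)[D]_n.$$

Strong convexity gives $|\Delta x_t|\le C(|y_t|+|b_t|)$, so $[D]_n\le\mathcal K+C([y]_n+[b]_n)$ by (14). For small $\delta_0$, rearranging proves (8). □

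*Proof of Theorem 3.7(b).* Choose $\varepsilon$ small relative to the constants $C$ below. Take $\delta$ sufficiently small in Lemma A.4, set $\delta_0=\delta^3$, and use the reference from that lemma.

*Step 1: forgetting.* Compare the reference with a copy that has the same $a^\circ$ but restarts from $(\theta_\star,0,v_0)$ at time $k$. Both runs are bounded, $b_t=0$, and $\ell_t=\Delta x_t$. Choose $\sigma<1$ with $\sigma^N\ge1/2$ and $\sigma\ge\max\{1-\lambda/2,(1+\beta)/2\}$. Define

$$X^+=\max_{0\le j\le n}\sigma^{-j}\|\Delta x_{k+j}\|,\qquad D^+=\max_{0\le j\le n}\sigma^{-j}\|D_{k+j}\|.$$

Equations (13) and (16) give $D^+\le C(1+X^+)$ and $X^+\le C+2\varepsilon D^+$. Thus $X^+\le C$. The restarted copy at time $k+j$ is independent of $\mathcal F_k$ and has the law of $x_j^\circ$. Therefore

$$\|\mathbb E(x_{k+j}^\circ\mid\mathcal F_k)-\mathbb Ex_j^\circ\|\le C\sigma^j.\tag{23}$$

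*Step 2: the offset.* By (23), $\mathbb Ex_j^\circ$ converges geometrically to a limit $\chi(a^\circ)$, uniformly on $|a^\circ|\le\delta$. Each $\mathbb Ex_j^\circ$ is continuous in $a^\circ$, so $\chi$ is continuous. Lemma A.4(i) gives

$$|a^\circ+g(\chi(a^\circ))|\le C|\chi(a^\circ)-\pi(a^\circ)|\le C\delta^{3/2}\le\delta.$$

By Brouwer's theorem, the map $a^\circ\mapsto a^\circ+g(\chi(a^\circ))$ has a fixed point $a_\star$. Then $\chi(a_\star)=\theta_\star$. Take $a^\circ=a_\star$ from now on.

Equation (23) now implies $|\mathbb E(x_s^\circ-\theta_\star)^{\mathsf T}(x_t^\circ-\theta_\star)|\le C\sigma^{|t-s|}$. Define $e_0^\circ=0$ and

$$e_t^\circ=(1-\rho_t)e_{t-1}^\circ+\rho_t(x_t^\circ-\theta_\star).$$

The sum $s_t$ of its squared weights satisfies $s_t=(1-\rho_t)^2s_{t-1}+\rho_t^2$. Summability of the covariances and Lemma A.1 give $\|e_t^\circ\|^2\le C's_t\le C'\rho_t$.

*Step 3: tracking.* For an arbitrary tilt, (16) and $\rho_{t-N}/\rho_t\to1$ give $[\ell]_n\le\mathcal K+2\varepsilon[D]_n$. Since $|\Delta x_t|\le|\ell_t|+C|b_t|$, inequality (14) yields

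$$[\ell]_n\le\mathcal K+C\varepsilon[b]_n.$$

The process $z_t=\theta_t-e_t^\circ$ satisfies

$$z_t=z_{t-1}-\rho_t\{z_{t-1}-\pi(b_{t-1})+r_t\},\qquad r_t=\pi(b_{t-1})-\pi(b_t)-\ell_t.$$

Apply (11) with $d_t=z_t-\pi(b_t)$ and $\zeta_t=0$. Together with the bound on $e_t^\circ$, this gives $[g(\theta)+b]_n\le\mathcal K+C\varepsilon[b]_n$, which is (8).

*Step 4: the raw average.* Under feedback, Theorem 3.3 gives $\|\theta_t-\theta_\star\|=O(\rho_t^{1/2})$ on every path. Summation by parts shows that

$$\sum_{t=1}^n(x_t-\theta_{t-1})=\sum_{t=1}^n\rho_t^{-1}(\theta_t-\theta_{t-1})$$

is $O(n^{\alpha/2})=o(\sqrt n)$ in $L^2$. The two averages are therefore interchangeable in Corollary 3.4. □

*Proof of Theorem 3.8(a).* Start from $\theta_0=w_0=0$, put $s_t=\frac12(t+1)^{-(1-\alpha)/2}$, and define

$$w_t=(1-\rho_t)w_{t-1}+\rho_ts_t\operatorname{sign}(\theta_t),\qquad P_{t+1}=(1+w_t)^{-1}.$$

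Then $|w_t|\le1/2$, and $|w_t|\le Cs_t$ by Lemma A.1. The stated properties of $P_t$ follow.

*Step 1: moments.* For large $t$, predictability and symmetry give

$$(1-4\rho_t)\mathbb E\theta_{t-1}^2+\tfrac49\rho_t^2\le\mathbb E\theta_t^2\le(1-c\rho_t)\mathbb E\theta_{t-1}^2+4\rho_t^2,$$

$$\mathbb E\theta_t^4\le(1-c\rho_t)\mathbb E\theta_{t-1}^4+C\rho_t^2\mathbb E\theta_{t-1}^2+C\rho_t^4.$$

Induction and Lemma A.1 yield $\mathbb E\theta_t^2\asymp\rho_t$ and $\mathbb E\theta_t^4=O(\rho_t^2)$. By Hölder's inequality, $\mathbb E|\theta_t|\ge c\rho_t^{1/2}$.

*Step 2: the surviving bias.* Sum $\theta_{t-1}+Z_t=(1+w_{t-1})(\theta_{t-1}-\theta_t)/\rho_t$ by parts to get

$$\sum_{t=1}^n(\theta_{t-1}+Z_t)=\sum_{t=1}^n(s_t|\theta_t|-w_{t-1}\theta_t)+O_{L^2}(n^{\alpha/2}).\tag{24}$$

Since $s_t\rho_t^{1/2}\asymp t^{-1/2}$, the sequence $\sqrt n\,\bar\theta_n$ is bounded in $L^2$.

Put $k_t=\mathbb Ew_t\theta_t=O(t^{-1/2})$. Because $|P_t-1|\le Cs_t$,

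$$\mathbb Ew_{t-1}\theta_t=(1-\rho_t)k_{t-1}+o(\rho_tt^{-1/2}),\qquad \frac{k_t-k_{t-1}}{\rho_t}=-2k_{t-1}+s_t\mathbb E|\theta_t|+o(t^{-1/2}).$$

The left side of the second identity sums to $O(n^{\alpha-1/2})=o(\sqrt n)$. Substituting in (24) gives, for large $n$,

$$n\,\mathbb E\bar\theta_n=\tfrac12\sum_{t=1}^ns_t\mathbb E|\theta_t|+o(\sqrt n)\ge c\sqrt n.$$

Uniform integrability now excludes a centered limit.

*Step 3: the frozen bootstrap.* The frozen replica is $\theta_t^F=\theta_{t-1}^F-\rho_tP_tW_t(\theta_{t-1}^F+Z_t)$, with $\theta_0^F=0$. Its conditional mean given the data is $\theta_t$. The same second-moment recursion and summation by parts bound $\sqrt n\,\bar\theta_n^F$ in $L^2$. Thus $\sqrt n(\bar\theta_n^F-\bar\theta_n)$ is uniformly integrable with mean zero.

Bootstrap consistency would make its unconditional law approach that of $\sqrt n\,\bar\theta_n$ in $d_{\rm BL}$. The difference of their means would then tend to zero, contradicting Step 2. □

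*Proof of Theorem 3.8(b).* Let $\theta_0=0$ and $\theta_t=\rho_t^{1/2}-a_{t-1}$. Then $g(\theta_t)+a_t=\rho_t^{1/2}+a_t-a_{t-1}$, so (8) holds with $a_\star=0$ and $q=0$. Under feedback, Theorem 3.3 gives $\mathbb Ea_t\to0$, and hence

$$\mathbb Ea_t=-\sum_{s>t}\kappa_s\mathbb E\theta_{s-1}.$$

Suppose $\sum_{t\le n}\mathbb E\theta_t=o(n^{\gamma-\alpha/2})$. Summation by parts would give $\mathbb Ea_t=o(\rho_t^{1/2})$. Then $\mathbb E\theta_t\sim\rho_t^{1/2}$, whose partial sums have order $n^{1-\alpha/2}$, a contradiction.

Therefore the mean of $n^{\alpha/2-\gamma}\sum_{t\le n}\theta_t$ does not tend to zero. For $\gamma\ge(1+\alpha)/2$, this sequence is bounded in $L^2$ by Steps 3 and 4 of the proof of Theorem 3.3, since $g$ is linear. If (1) held, uniform integrability would force its mean to tend to zero. □
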